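# On the Maximum Rate of a Single Source Subject to a Hamming Distance Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum size of a length-$n$ code with minimum distance $d$ is the reciprocal of the smallest probability that two i.i.d. random words are at distance less than $d$. This formula allows a new distribution for each $n$. We ask what it yields when the distributions are the marginals of one random process. For the Hamming distance, every alphabet size $Q\ge2$ and every relative distance $0<\delta<1-1/Q$, we prove that the largest rate that one process attains at all large lengths is exactly the Gilbert–Varshamov (GV) rate. Neither stationarity nor a bound on memory is assumed. The result includes the parameters for which algebraic-geometry codes exceed the GV rate. When $(Q-1)\delta(1-\delta)\ge18$, we further show that even a constant-factor gain over the GV bound at a large length $n$ forces an exponential loss at some length between $n$ and $n/(1-\delta)$.

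## I. Introduction

Let $M_n^*(d)$ be the maximum size of a code of length $n$ and minimum Hamming distance at least $d$ over an alphabet of size $Q$. Chang, Chen, Tan, Wang and Han [1] studied the distance spectrum formula

$$M_n^*(d)=\max_{P_{X^n}}L_{X^n}(d),\qquad L_{X^n}(d)\triangleq\frac1{\Pr[\mu(\hat X^n,X^n)<d]},\tag{1}$$

where $\mu$ is the distance and $\hat X^n,X^n$ are i.i.d. For finite alphabets, (1) is the Motzkin–Straus theorem [2]; see also [3]. The uniform distribution gives the GV bound $G_n(d)$. Its rate at $d=n\delta$ is

$$R\triangleq D(\delta\|\theta),\qquad \theta\triangleq1-1/Q,$$

where $D$ is the binary divergence. Other distributions do better, by a factor of order $n$ in general [4], [5], and exponentially for some alphabets [6].

The examples in [1] suggest that dependence among the letters is the way to improve the bound. The usual model of such dependence is a *source*, that is, a process $X_1,X_2,\ldots$ whose prefixes provide the distributions in (1). How large a rate can one source attain? We obtain the following results.

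1. For all $Q\ge2$ and $0<\delta<\theta$,
$$\max_{\text{sources}}\ \liminf_{n\to\infty}\frac1n\log L_{X^n}(n\delta)=R.\tag{2}$$
The converse holds uniformly over sources, on windows of lengths with bounded ratio (Theorem 1).
2. With $\limsup$ in place of $\liminf$, the maximum equals the optimal asymptotic code rate (Proposition 1). The two maxima therefore differ, for example, when $Q=49$ and $\delta=1/2$.
3. If $(Q-1)\delta(1-\delta)\ge18$, every source satisfies $\liminf L_{X^n}(n\delta)/G_n(n\delta)\le1$, and a constant-factor gain is followed by an exponential loss (Theorem 2).

The closest earlier result we know is due to Tolhuizen [7]. He showed that Turán's theorem, applied to Cartesian powers of a fixed code, gives nothing beyond the GV rate. This corresponds to a source with i.i.d. blocks.

For general sources, the only earlier converse we know is an upper bound on $M_n^*$. For $Q=2$, the exact rate of the linear programming method of [8] was determined in [9]. At $\delta=1/4$ it is $0.3496$ bits, whereas (2) gives $0.1887$ bits. The polynomials that we use come from [8], and their application to distance distributions goes back to [10], [11]. Our new ingredient is an extremal argument that compares different lengths.

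Section II proves (2), and Section III discusses its implications. Section IV treats gains of lower order, and Section V lists open problems. The appendices construct the auxiliary functions.

## II. Maximal Rate Attainable by a Single Source

We take $\mathcal X=\mathbb Z_Q$ and use natural logarithms. Given a source $X$ and an independent copy $\hat X$, write $\mu_n\triangleq\mu(\hat X^n,X^n)$. Throughout, $\alpha\triangleq1-\delta$.

### A. Positive Definite Functions Across Lengths

A real function $F$ on $\mathcal X^N$ is *positive definite* (PD) if the matrix $[F(\hat x-x)]$ is symmetric and positive semidefinite. Equivalently, its Fourier coefficients are nonnegative. A function of the distance is identified with the corresponding function of the Hamming weight.

Products of PD functions are PD, and a PD function of a prefix is PD. The function $e^{-\sigma\mu}$ is PD for $\sigma\ge0$, since it is a product of single-letter PD functions.

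**Lemma 1.** Let $F$ be PD on $\mathcal X^N$ and let $0\le n\le N$. Then $\mathbb E[F(\hat X^N-X^N)]\ge0$. This expectation does not increase when $X_{n+1},\ldots,X_N$ are replaced by i.i.d. uniform letters independent of $X^n$, and likewise for $\hat X$.

*Proof.* Expand $F=\sum_\chi \hat F(\chi)\chi$ in characters. The expectation equals $\sum_\chi\hat F(\chi)|\mathbb E\chi(X^N)|^2$. The replacement deletes the terms that involve a coordinate after $n$ and preserves the others. ∎

The next lemma provides the functions to which Lemma 1 will be applied.

**Lemma 2.** Fix $Q\ge2$ and $0<\delta<\theta$. There exist $g\in\{1,2\}$, numbers $t_n=n\delta+o(n)$, a nonincreasing $C^1$ function $\psi$ on $[0,\delta]$, and functions $W_n:\{0,\ldots,n\}\to[0,\infty)$, defined for large $n$, with the following properties.

(a) $W_n(i)$ and $(t_n-i)W_n(i)$ are PD, and $W_n(i)=0$ unless $g\mid i$.

(b) If $i/n\to w$ and $i<t_n+1$, then $\limsup\frac1n\log W_n(i)\le\psi(w)$. If also $w<\delta$ and $g\mid i$, then $\frac1n\log W_n(i)\to\psi(w)$.

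(c) For $0\le w<\delta$,
$$\Gamma(w)\triangleq\min_{0\le p\le1}\big\{D(p\|\theta)-(p-w)\psi'(w)\big\}\le R\,\frac{\theta-w}{\theta-\delta}.\tag{3}$$

*Proof.* See Appendix A for (a) and (b), and Appendix B for (c). ∎

### B. The Single-Source Formula

**Theorem 1.** Fix $Q\ge2$, $0<\delta<\theta$ and $\epsilon>0$. There is an integer $C$ such that, for every source and every $m\ge1$, some $n\in[m,Cm]$ satisfies
$$\frac1n\log L_{X^n}(n\delta)\le R+\epsilon.$$
Consequently (2) holds, and the i.i.d. uniform source attains the maximum.

*Proof.* Suppose that no such $C$ exists. Then each integer $j$ has a source and a window $[m_j,jm_j]$ on which the inequality fails. After slightly decreasing $\delta$, and then $\epsilon$, we may assume by continuity of $R$ that the $j$-th source satisfies

$$\Pr[\mu_n\le n(\delta+\epsilon)]\le e^{-n(R+\epsilon)}\qquad(m_j\le n\le jm_j).\tag{4}$$

Apply Lemma 2 with this $\delta$.

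*1) An extremal state.* Call lengths $n=n_j$, defined for infinitely many $j$, *admissible* if $n_j\ge m_j$, $n_j\to\infty$ and $n_j/(jm_j)\to0$. An example is $n_j=\lceil\sqrt j\,m_j\rceil$. Multiplying by a constant at least $1$ and rounding up preserves admissibility. Probabilities at index $j$ refer to the $j$-th source.

Call $(w,c)\in[0,\delta]\times[0,\infty)$ a *state* if there are admissible lengths $n$ and multiples $i$ of $g$ with
$$i/n\to w,\qquad -\tfrac1n\log\Pr[\mu_n=i]\to c.$$
States exist because $\Pr[\mu_n=0]\ge Q^{-n}$. They form a closed set by a diagonal argument. Hence $\psi(w)-c$ has a maximum $\beta$ over the states, and the maximizers form a compact set. Let $(w_*,c_*)$ be the maximizer with the smallest $w$.

Let $Z=F(\hat X^N-X^N)$, where $N\ge n$ and $F$ is nonnegative and PD. Lemmas 1 and 2(a) give $\mathbb E[(t_n-\mu_n)W_n(\mu_n)Z]\ge0$. For large $n$, it follows that

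$$\mathbb E[W_n(\mu_n)Z]\le(n+1)\,\mathbb E\big[W_n(\mu_n)Z\,\mathbf 1\{\mu_n<t_n+1\}\big].\tag{5}$$

Take $Z=1$, select the largest term on the right, and pass to subsequences. Lemma 2(b) and the definition of $\beta$ show that, along any admissible lengths,

$$\mathbb E[W_n(\mu_n)]\le e^{n\beta+o(n)}.\tag{6}$$

From now on, $(n,i)$ denotes a sequence that realizes $(w_*,c_*)$.

*2) Upper bound on $c_*$.* Fix $p\in[0,1]$ and $\eta>0$ such that $w'\triangleq(w_*+\eta p)/(1+\eta)<\delta$. Put $N=\lceil(1+\eta)n\rceil$ and let $S$ be binomial with parameters $N-n$ and $\theta$. Choose a multiple $l\in[0,N-n]$ of $g$ with $l=p\eta n+o(n)$. Lemma 1 gives
$$\mathbb E[W_N(\mu_N)]\ge\Pr[\mu_n=i]\,\Pr[S=l]\,W_N(i+l).$$
Applying (6) at length $N$, we obtain
$$(1+\eta)\beta\ge-c_*-\eta D(p\|\theta)+(1+\eta)\psi(w').$$
Substitute $\beta=\psi(w_*)-c_*$, divide by $\eta$, and let $\eta\downarrow0$. This yields
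$$c_*\le D(p\|\theta)-(p-w_*)\psi'(w_*).$$
If $w_*<\delta$, every $p$ is allowed and (3) applies. If $w_*=\delta$, let $p\uparrow\delta$. In both cases,

$$c_*\le R\,\frac{\theta-w_*}{\theta-\delta}.\tag{7}$$

*3) Lower bound on $c_*$.* If $w_*=\delta$, then (4) gives $c_*\ge R+\epsilon$, which contradicts (7). Otherwise, define $\lambda>0$ by
$$1+\lambda=\frac{\theta-w_*}{\theta-\delta},\qquad\text{so that}\qquad w_*+\lambda\theta=(1+\lambda)\delta.$$
Put $N=\lceil(1+\lambda)n\rceil$ and fix $\sigma>0$. By Lemma 1 and Jensen's inequality,
$$\mathbb E[W_n(\mu_n)e^{-\sigma\mu_N}]\ge\Pr[\mu_n=i]\,W_n(i)\,e^{-\sigma i-\sigma\theta(N-n)}=e^{n[\beta-\sigma(1+\lambda)\delta]+o(n)}.$$

Apply (5) with $Z=e^{-\sigma\mu_N}$. Choose the event $\{\mu_n=i',\,\mu_N=l'\}$ that contributes most to its right side. Along a subsequence, $i'/n\to w$, $l'/n\to x$, and
$$-\tfrac1n\log\Pr[\mu_n=i']\to c,\qquad-\tfrac1n\log\Pr[\mu_n=i',\mu_N=l']\to c'.$$
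Here $c\le c'$, and

$$\psi(w)-c'-\sigma x\ge\beta-\sigma(1+\lambda)\delta.\tag{8}$$

In particular, $c'$ is finite and $(w,c)$ is a state. Thus $\psi(w)-c'\le\beta$, and (8) forces $x\le(1+\lambda)\delta$. We may therefore apply (4) at length $N$, which gives $c'\ge(1+\lambda)(R+\epsilon)$. Using (8) again,
$$\psi(w)-c\ge\beta-\sigma(1+\lambda),\qquad(1+\lambda)(R+\epsilon)\le\psi(w)-\beta+\sigma(1+\lambda).$$

As $\sigma\downarrow0$, the first inequality shows that the states $(w,c)$ accumulate at a maximizer $(w_0,c_0)$. By our choice, $w_0\ge w_*$. Since $\psi$ is nonincreasing, the second inequality gives
$$(1+\lambda)(R+\epsilon)\le\psi(w_0)-\beta\le\psi(w_*)-\beta=c_*.$$
This contradicts (7). ∎

Two remarks may be helpful. First, (2) applies to Markov, hidden Markov and all other sources. Whenever $\frac1n\log L_{X^n}(n\delta)$ converges, its limit is at most $R$. Second, the window cannot in general be replaced by a single length, because the GV rate is not optimal for codes over every alphabet [6].

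## III. Implications of the Single-Source Formula

### A. Rates Attained at Infinitely Many Lengths

Write $R_n^*(\delta)\triangleq\frac1n\log M_n^*(n\delta)$.

**Proposition 1.** For $0<\delta<\theta$,
$$\max_{\text{sources}}\ \limsup_{n\to\infty}\frac1n\log L_{X^n}(n\delta)=\limsup_{n\to\infty}R_n^*(\delta).$$

*Proof.* The upper bound follows from (1). For the lower bound, choose lengths $n_j$ that realize the right side and satisfy $n_{j-1}/n_j\to0$, with $n_0=0$. In an optimal code of length $n_j$, keep the words with the most frequent prefix of length $n_{j-1}$, and delete that prefix. At least $Q^{-n_{j-1}}M^*_{n_j}(n_j\delta)$ words remain, at mutual distance at least $n_j\delta$.

Draw the $j$-th block of the source uniformly from these words, independently for each $j$. The event $\mu_{n_j}<n_j\delta$ forces the two $j$-th blocks to coincide. Hence $L_{X^{n_j}}(n_j\delta)\ge Q^{-n_{j-1}}M^*_{n_j}(n_j\delta)$. ∎

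**Example 1.** Let $Q=49$ and $\delta=1/2$. The bound of [6] gives $\limsup R_n^*(\delta)\ge\frac13\log49>1.297$, while $R<1.264$. One source can therefore exceed rate $1.297$ at infinitely many lengths. However, every source falls below rate $1.264$ at infinitely many lengths.

### B. Relation to the Large Deviation Formula

Section IV of [1] considers the Chernoff exponent
$$J_{X^n}(\delta)=\sup_{\sigma\ge0}\Big\{-\sigma\delta-\frac1n\log\mathbb E[e^{-\sigma\mu_n}]\Big\}.$$
By Lemma 1, the uniform distribution minimizes the expectation. Thus $\sup_{P_{X^n}}J_{X^n}(\delta)=R$ for every $n$.

Theorem 3 in the arXiv version of [1] identifies this supremum asymptotically with $R_n^*(\delta)$. Example 1 shows that the identification fails in general. Its proof treats $1/n$ times the tilted variance of $\mu_n$ as bounded, although this quantity can grow linearly when the letters are dependent. Formula (1) is unaffected. For the Hamming distance, our Theorem 1 shows that the optimized Chernoff exponent is instead the largest rate that a single source can sustain.

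## IV. Extension to Gains of Lower Order

Theorem 1 leaves room for a source that keeps the polynomial gain of [4], [5] at all lengths. We exclude this for large alphabets. Define the loss factor
$$\gamma_n\triangleq G_n(n\delta)/L_{X^n}(n\delta).$$

**Theorem 2.** Suppose that $(Q-1)\delta(1-\delta)\ge18$. There are $\rho>0$ and $n_0$, depending only on $Q$ and $\delta$, such that every source satisfies

$$\gamma_n+e^{-\rho n}\max_{n\le N<n/(1-\delta)}\gamma_N\ge1\qquad(n\ge n_0).\tag{9}$$

In particular, each such window contains a length $N$ with $L_{X^N}(N\delta)\le(1+e^{-\rho n})G_N(N\delta)$.

*Proof.* The hypothesis implies $\delta<\theta$. Set
$$V=(Q-1)\alpha\delta,\quad r=\frac{\sqrt V}{\delta}>1,\quad y=e^{R/\alpha},\quad t=\lfloor\alpha n\rfloor+1,\quad\kappa_0=\frac{\delta(r-1)^2}Q.$$
Since $\delta^{\delta/\alpha}\ge1/e$, we have $y=\alpha Q(\delta/\theta)^{\delta/\alpha}\ge V/(e\delta)>r$.

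*1) An estimate on a circle.* For $\kappa\in[0,1]$, define
$$A_\kappa(z)=|z-1|^\kappa\,|z+Q-1|^{1-\kappa}\,|z|^{-\alpha},\qquad\Phi(\kappa)=\max_{|z|=r}\log\frac{A_\kappa(z)}{A_\kappa(y)}.$$
The function $\Phi$ is convex. Since $V\ge18$,
$$\Phi(1)=\log\frac{1+1/r}{1-1/y}-\delta\log\frac yr\le\delta\Big[\frac1{\sqrt V}+\frac1{V/e-1}-\log\frac{\sqrt V}e\Big]<0.$$

On the circle $|z|=r$, the function $\log A_{\kappa_0}$ is concave in $\operatorname{Re}z$. Its derivative vanishes at $z=r$, because
$$\frac{\kappa_0}{(r-1)^2}=\frac{(Q-1)(1-\kappa_0)}{(r+Q-1)^2}=\frac\delta Q.$$
So its maximum on the circle is at $z=r$. On the real half-line $z>1$,
$$(\log A_{\kappa_0})'(z)=\frac{\delta(z-r)^2}{z(z-1)(z+Q-1)}.$$
Hence $\Phi(\kappa_0)<0$. By convexity, there are $0<\kappa_1<\kappa_0$ and $\rho>0$ such that $\Phi\le-3\rho$ on $[\kappa_1,1]$.

*2) A PD function.* We claim that, for large $n$,
$$F(i)=\mathbf 1\{n-i\ge t\}\big(1+e^{-2\rho n}y^{\,n-i-t}\big)$$
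is PD. Write
$$P_k(z)=(z-1)^k(z+Q-1)^{n-k}=\sum_jP_{k,j}z^j,\qquad S_k(x)=\sum_{j\ge t}P_{k,j}x^{j-t}.$$
At a character with $k$ nontrivial coordinates, the eigenvalue of $F$ is $S_k(1)+e^{-2\rho n}S_k(y)$.

We have $P_{k,n-i}=\binom ni(Q-1)^i\varphi_k(i)$, where $\varphi_k$ is the Krawtchouk polynomial of Appendix A. Apply Lemma 3 there with a slightly larger $\delta$, and use interlacing of zeros. This gives $\varphi_k(i)>0$ for $k\le\kappa_1n$ and $i<n\delta$. The eigenvalues with $k\le\kappa_1n$ are therefore positive.

For the remaining $k$, residues give
$$\frac1{2\pi\mathrm i}\oint_{|z|=r}\frac{P_k(z)\,dz}{z^t(z-x)}=\begin{cases}S_k(1),&x=1,\\ S_k(y)-P_k(y)y^{-t},&x=y.\end{cases}$$
By Step 1, both integrals are $O(e^{-3\rho n}P_k(y)y^{-t})$, uniformly in $k\ge\kappa_1n$. The eigenvalue is thus $P_k(y)y^{-t}\big(e^{-2\rho n}+O(e^{-3\rho n})\big)>0$, which proves the claim.

*3) Comparison with later lengths.* For $t\le j\le n$, let $N_j$ be the largest integer with $\alpha N_j<j$. Then $n\le N_j<n/\alpha$ and $\alpha N_j\ge j-\alpha$. Two words that agree in $j$ of their first $n$ places have $\mu_{N_j}<N_j\delta$. Since $G_N(N\delta)\ge e^{NR}=y^{\alpha N}$,
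$$\Pr[\mu_n=n-j]\le\gamma_{N_j}\,y^{\alpha-j}.$$
By Lemma 1, $\mathbb E[F(\mu_n)]$ is at least its value for the uniform source. Hence
$$\frac1{G_n(n\delta)}\le\mathbb E[F(\mu_n)]\le\frac{\gamma_n}{G_n(n\delta)}+n\,e^{-2\rho n}y^{\alpha-t}\max_j\gamma_{N_j}.$$
Now $y^{-t}\le e^{-nR}$ and $G_n(n\delta)=e^{nR+o(n)}$ give (9). ∎

Some restriction on the parameters is needed in (9). For $Q=2$, take a uniform even-weight word of length $n$, followed by independent uniform bits. Then $\gamma_N\le2$ for all $N\ge n$. On the other hand, $\gamma_n\to2\delta<1$ along the lengths for which $\lceil n\delta\rceil$ is even.

## V. Conclusion and Future Work

For the Hamming distance, the GV rate is the exact value of the distance spectrum formula when one source must serve all large lengths. The following questions remain open.

- How small can $C$ be in Theorem 1? Our compactness argument gives no value.
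- Does $\liminf L_{X^n}(n\delta)/G_n(n\delta)\le1$ hold for all parameters?
- Can a stationary source exceed the GV rate in the sense of $\limsup$?

## Appendix A: Proof of Lemma 2(a) and (b)

We use standard facts about two association schemes [12]. Each has polynomials $\varphi_k$ of degree $k$, with $\varphi_k(0)=1$. They are orthogonal with respect to the distance distribution of the scheme, and they define positive semidefinite kernels on it. They satisfy

$$b_i^+[\varphi_k(i+1)-\varphi_k(i)]+b_i^-[\varphi_k(i-1)-\varphi_k(i)]=-e_k\varphi_k(i),\tag{10}$$

where the Hamming distance is $gi$ and the coefficients are as follows.

| Scheme | $g$ | $b_i^+$ | $b_i^-$ | $e_k$ |
|---|---|---|---|---|
| Hamming, on $\mathcal X^n$ (Krawtchouk polynomials) | 1 | $(Q-1)(n-i)$ | $i$ | $Qk$ |
| Johnson, on binary words of weight $\nu\le n/2$ (Hahn polynomials) | 2 | $(\nu-i)(n-\nu-i)$ | $i^2$ | $k(n+1-k)$ |

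The zeros are real and simple, and they interlace. Consecutive zeros of $\varphi_k$ have an integer strictly between them [13, Ch. III].

Lemma 2 will use the Hamming scheme if $\delta\ge1/16$ and the Johnson scheme if $\delta<1/16$. Put $w=gi/n$ and $r=\sqrt{(Q-1)\alpha/\delta}$.

*Hamming parameters* (defined for all $0<\delta<\theta$). Take $k=\lfloor n\delta(r-1)^2/Q\rfloor$. After division by $n$, the coefficients in (10) converge to
$$b^+(w)=(Q-1)(1-w),\qquad b^-(w)=w,\qquad\Delta=\delta(r-1)^2.$$

*Johnson parameters.* Set $\omega=\sqrt{\alpha^2-4\delta^2}$ and $B(w)=\sqrt{(1-w)^2-\omega^2}$. Take $\nu=\lfloor n(1-\omega)/2\rfloor$ and $k=\lfloor n(1-\sqrt{1-\delta^2})/2\rfloor\le\nu$. After division by $n^2/4$, the coefficients converge to
$$b^+(w)=B(w)^2,\qquad b^-(w)=w^2,\qquad\Delta=\delta^2.$$

In both cases, $\sqrt{b^+}-\sqrt{b^-}$ is positive and strictly decreasing from $w=0$ to slightly beyond $\delta$. It equals $\sqrt\Delta$ at $\delta$. For $0\le w\le\delta$, let $\xi(w)$ be the largest solution of

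$$b^+(\xi-1)+b^-(1/\xi-1)=-\Delta.\tag{11}$$

This function is continuous and takes values in $(0,1)$. For $w<\delta$, it exceeds $\sqrt{b^-/b^+}$. The following asymptotics are classical (cf. [8], [10]); we include the short proof.

**Lemma 3.** The smallest zero $x_n$ of $\varphi_k$ satisfies $gx_n/n\to\delta$. Moreover, $\varphi_k(i+1)/\varphi_k(i)=\xi(w)+o(1)$, uniformly for $w$ in compact subsets of $[0,\delta)$.

*Proof.* By (10), the ratios $\xi_i=\varphi_k(i+1)/\varphi_k(i)$ satisfy $\xi_0=\xi(0)+o(1)$ and
$$\xi_i=\big(b_i^++b_i^--e_k-b_i^-/\xi_{i-1}\big)/b_i^+.$$
Fix a small $\eta>0$. For $w\le\delta-\eta$, the limiting map has derivative $b^-/(b^+\xi^2)<1$ at its fixed point $\xi(w)$. It is therefore a uniform contraction near that point. Induction gives $\xi_i=\xi(w)+o(1)$. Thus $\varphi_k$ is positive at these integers, and by the separation property it has no zero between them.

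For $\delta+\eta\le w\le\delta+2\eta$, we have $b^++b^--\Delta<2\sqrt{b^+b^-}$. Whenever $\xi_{i-1}>0$, the ratio $\xi_i$ is bounded above by a constant. By the arithmetic–geometric mean inequality, it is also at most $\xi_{i-1}-\eta'$ for a constant $\eta'>0$. Hence $\varphi_k$ cannot stay positive throughout this range. ∎

Following [8], let $f(i)=\varphi_k(i)/(x_n-i)$. By the Christoffel–Darboux formula and interlacing, $f$ is a nonnegative combination of $\varphi_0,\ldots,\varphi_{k-1}$. Hence both $f^2$ and $(x_n-i)f^2=f\varphi_k$ are positive semidefinite on the scheme.

Set $t_n=gx_n$. In the Hamming case, take $W_n=f^2$. In the Johnson case, take
$$W_n(2i)=f(i)^2\,\frac{\binom\nu i\binom{n-\nu}i}{\binom n{2i}(Q-1)^{2i}},$$
with $W_n=0$ at odd distances.

To check (a) in the Johnson case, regard the binary words as a subset of $\mathcal X^n$ and extend each of the two kernels by zero. Then average over the isometries of $\mathcal X^n$, as in the Bassalygo–Elias argument. This preserves positive semidefiniteness. The isometries are transitive on pairs at each distance, so the averaging introduces the displayed ratio, up to a positive constant.

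Lemma 3 and Stirling's formula give (b) for $w<\delta$, with $\psi(0)=0$ and

$$\psi'(w)=\begin{cases}2\log\xi(w),&\text{Hamming},\\[1mm]\log\dfrac{B(w)\,\xi(w)}{(Q-1)(1-w)},&\text{Johnson}.\end{cases}\tag{12}$$

Both expressions are continuous and negative on $[0,\delta]$.

Finally, all zeros of $f$ exceed $x_n$. Thus $|f(i)|\le f(i')$ whenever $i'\le x_n-1$ and $i'\le i\le x_n+1$. Taking $gi'/n\to\delta-\eta$ and then $\eta\downarrow0$ proves (b) at $w=\delta$. ∎

## Appendix B: Proof of Lemma 2(c)

Write $u=\delta-w$, $a=1-w$, and
$$\Lambda\triangleq2\log r-\frac R{\theta-\delta}=\frac{D(\theta\|\delta)}{\theta-\delta}.$$
By convexity, $\Lambda$ increases with $\theta$, so $\Lambda\le\alpha^{-1}\log(1/\delta)$. Inequality (3) is equivalent to

$$\Gamma\le R+u\,(2\log r-\Lambda).\tag{13}$$

### 1) The case $\delta\ge1/16$

Put $v=1/\xi$ and $h(v)=(v-1)(v+Q-1)$. Equation (11) becomes $u\,h(v)=\delta(r-v)^2$. Its smallest solution $v$ lies in $(1,r]$. The minimum in (3) is
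$$\Gamma=2a\log v-\log\frac{v^2+Q-1}Q,$$
which equals $R$ at $u=0$. With $U=2h+(r-v)h'>0$, direct calculation gives
$$\frac{du}{dv}=-\frac{\delta(r-v)U}{h^2},\qquad a-\frac{v^2}{v^2+Q-1}=\frac{\delta(r-v)\,v\,U}{h\,(v^2+Q-1)}.$$
It follows that
$$\frac{d\Gamma}{du}=\phi(v)\triangleq2\log v-\frac{2h(v)}{v^2+Q-1},\qquad\phi'(v)=\frac{2(v^2-Q+1)\,h(v)}{v\,(v^2+Q-1)^2}.$$
Since $\phi(1)=0$, the sign of $\phi'$ shows that $\phi\le\max\{0,\phi(r)\}$ on $[1,r]$. It therefore suffices to prove $\phi(r)\le R/(\theta-\delta)$. This is equivalent to $\Theta\ge\Lambda$, where
$$\Theta\triangleq\frac{2h(r)}{r^2+Q-1}=2(1-2\delta)+2(Q-2)\sqrt{\frac{\alpha\delta}{Q-1}}.$$

Consider $E(\delta)=R-(\theta-\delta)\phi(r)=(\theta-\delta)(\Theta-\Lambda)$. It vanishes at $\delta=\theta$, and
$$E'(\delta)=\Theta\Big[\frac{(\theta-\delta)(1-2\delta)}{2\alpha\delta}-1\Big].$$
The bracket decreases on $(0,1/2)$ and is negative on $[1/2,\theta]$. Thus $E$ first increases and then decreases, and we need only check $\Theta\ge\Lambda$ at $\delta=1/16$. Both sides increase with $Q$, so the following values complete this case.

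| $Q$ | 2 | 3 | 4 | 5 | 6 to 9 | $\ge10$ |
|---|---|---|---|---|---|---|
| $\Theta\ge$ | 1.75 | 2.09 | 2.30 | 2.47 | 2.61 | 3.04 |
| $\Lambda\le$ | 1.66 | 2.05 | 2.24 | 2.35 | 2.57 | 2.96 |

### 2) The case $\delta<1/16$

Put $\zeta=B\xi$, $z=\zeta/a$, $z_0=\delta/\alpha$ and $\ell=\log(z/z_0)$. By (12), $-\psi'=2\log r-\ell$. Using $D(p\|\theta)=R-2(p-\delta)\log r+D(p\|\delta)$, we obtain
$$\Gamma=R+u(2\log r-\ell)-K(\ell),\qquad K(\ell)\triangleq\log(\alpha+\delta e^\ell)-\delta\ell.$$
Thus (13) will follow from

$$\frac{K(\ell)}u+\ell\ge\frac{16}{15}\log\frac1\delta.\tag{14}$$

*A bound on $u$.* We have $B^2=4\delta^2+u(a+\alpha)$ and $2\delta\le B\le B(0)\le\sqrt{35}/16<0.37$. Hence $B-2\delta\ge3u$. Equation (11) reads
$$\zeta+\frac{w^2}\zeta=B-\frac{\delta^2-w^2}B.$$
The right side lies in $[2\delta+2u,\,B]$, so the largest solution satisfies $\delta+u\le\zeta\le B$. In particular, $\ell\ge0$ and $z\le B/a\le B(0)<0.37$. Moreover,
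$$\zeta+\delta^2/\zeta=B+(\delta^2-w^2)(1/\zeta-1/B)\ge B.$$
Dividing by $a\ge\alpha$ gives $2z_0\cosh\ell\ge B/a$. Square this inequality, and use $B^2/a^2=1-\omega^2/a^2$ and $4z_0^2=1-\omega^2/\alpha^2$. We find

$$4\delta^2\sinh^2\ell\ge\omega^2u\,\frac{a+\alpha}{a^2}\ge\omega^2(1+\alpha)\,u\ge\tfrac53\,u.\tag{15}$$

*A bound on $K$.* Let $p(s)=\delta e^s/(\alpha+\delta e^s)$. Then $K''=p(1-p)$ and $(\log K'')'=1-2p$. On $[0,\ell]$, the function $p$ is convex, with $p(0)\le1/16$ and $p\le z/(1+z)<13/48$. Its average on any initial subinterval is therefore at most $1/6$. Hence $K''(s)\ge\alpha\delta e^{2s/3}$, and Jensen's inequality gives

$$K(\ell)=\int_0^\ell(\ell-s)K''(s)\,ds\ge\tfrac12\alpha\delta\,\ell^2e^{2\ell/9}.\tag{16}$$

*Proof of (14) for $\ell\le5/3$.* Combine (15), (16) and $\sinh\ell\le\ell e^{\ell^2/6}$ to get
$$\frac Ku\ge\frac{5\alpha}{24\delta}\,e^{2\ell/9-\ell^2/3}\ge\frac3{16\delta}\,e^{-\ell/3}\ge3+3\log\frac1{16\delta}-\ell.$$
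This implies (14), because $\frac{16}{15}\log16<3$.

*Proof of (14) for $\ell>5/3$.* Let $Y=\delta/u\ge1$. By (15), $1/\delta\le\frac35Ye^{2\ell}$, so $\log(1/\delta)\le2\ell+Y-\frac32$. By (16), $K/u\ge\frac23\ell^2Y$. The left side of (14) minus its right side is therefore at least
$$\Big(\frac23\ell^2-\frac{16}{15}\Big)Y-\frac{17}{15}\ell+\frac85\ \ge\ \frac{10\ell^2-17\ell+8}{15}>0.\qquad∎$$
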